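# A short proof of the improvement guarantee for gradient-based meta-solving

Claude

*Autonomous unpublished manuscript*

## Abstract

An initial guess for an iterative solver can be learned by minimizing the error left after a fixed number of iterations. For the Jacobi method on the 1D Poisson equation and a low-rank linear network, the main theorem of gradient-based meta-solving states that training with more iterations gives an error that is no larger at every later iteration. In this paper, we give a short, self-contained proof. One identity describes all minimizers, and it implies that the error difference $D(k)$ between two trained networks satisfies $D(k+1)\ge\rho D(k)$ for some $\rho>0$. The inequality and its equality case follow together, for every rank bound. We also show that the uniqueness assertion of the original theorem has exceptions, and we determine all of them.

## 1 INTRODUCTION

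When many related linear systems have to be solved, earlier solutions can be used to train a network that supplies initial guesses to an iterative solver. The network may be trained to predict the solution itself, or to minimize the error after $k$ solver iterations (Arisaka & Li (2023); Sambharya et al. (2024)). This raises the question of how the result depends on $k$.

An answer for a model problem is Theorem 1 of *Gradient-based meta-solving and its applications to iterative methods for solving differential equations*, which we cite as [GBMS]. It concerns the 1D Poisson equation, the Jacobi method, and a rank-deficient linear network, and it makes three assertions. The optimal network $W_k$ for $k$ iterations is unique. If $k_1<k_2\le k$, then $W_{k_2}$ is at least as accurate as $W_{k_1}$ after $k$ iterations. Finally, the two are equally accurate only when they coincide.

The proof in [GBMS], which is the only earlier proof we know, tracks the position in the spectrum of the modes that $W_k$ leaves out. In this paper, we show that this information is unnecessary: the theorem follows from a one-step inequality for the difference of the two errors. Our proof does not quote any low-rank approximation theorem, and it applies to arbitrary minimizers. The latter point matters because the uniqueness assertion is false in some cases, for example when the number of grid points is odd. We prove the inequality in all cases, and the entire original statement in every case where it is true.

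## 2 META-SOLVING FOR THE JACOBI METHOD

In this section, we state the problem and then relate our argument to earlier ones.

### 2.1 FORMULATION OF THE PROBLEM

Let $N\ge2$ and $A=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{N\times N}$. A task $\tau$ is a system $Au_\tau=f_\tau$, where $f_\tau$ is random with mean zero and identity covariance. One Jacobi iteration is $\phi_\tau(u)=Mu+\frac12f_\tau$ with $M=I-\frac12A$. The network is a matrix $W$ producing the initial guess $Wf_\tau$. For a fixed rank bound $1\le r<N$, training with $k\ge0$ iterations is the problem

$$
\min_{\operatorname{rank}W\le r}E_k(W),\qquad E_k(W):=\mathbb E\,\bigl\|u_\tau-\phi_\tau^k(Wf_\tau)\bigr\|^2. \tag{1}
$$

The constraint stated in [GBMS] is $\operatorname{rank}W<N$, which is the case $r=N-1$. Since the proof there is written for a general rank $r$, we treat every $r$.

The matrix $M$ has orthonormal eigenvectors $v_1,\dots,v_N$ with distinct eigenvalues $\lambda_i=\cos\frac{i\pi}{N+1}$. In particular, $M^k$ is invertible if and only if $k=0$ or $N$ is even.

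**Definition 1** (Weights and separation). *The weight of mode $i$ after $k$ iterations is*

$$
s_i(k):=\frac{\lambda_i^{2k}}{(2-2\lambda_i)^2},\qquad\text{with } 0^0=1.
$$

*We call $k$ separated if the $r$th largest weight is strictly greater than the $(r+1)$th largest.*

For $r=N-1$, every $k$ is separated. Indeed, the weights are distinct for $k=0$. For $k\ge1$, each eigenvalue $\lambda>0$ has greater weight than the eigenvalue $-\lambda$, and among nonpositive eigenvalues the weight increases strictly with $|\lambda|$. Hence the smallest weight occurs only once.

### 2.2 RELATED WORKS

Problem (1) is a rank-constrained approximation problem in the Frobenius norm. Its solution goes back to Eckart & Young (1936), and Friedland & Torokhti (2007) treat a general version with singular factors. The proof in [GBMS] starts from this solution and studies the set $I_k$ of omitted indices. It relies on three facts, stated there without proof: $I_k$ is an interval, its right endpoint maximizes $|\lambda_i|$ on $I_k$, and this endpoint is nonincreasing in $k$. It then bounds sums over $I_{k_1}\setminus I_{k_2}$ and $I_{k_2}\setminus I_{k_1}$ by their extreme terms. We need neither the three facts nor these bounds.

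Our two ingredients are classical. The first is the projection proof of the Eckart–Young theorem through the maximum principle of Fan (1949) (see also Overton & Womersley (1992)), written with a threshold as in the Neyman–Pearson lemma. The second is a single-crossing argument, familiar from total positivity and monotone comparative statics (Karlin (1968); Milgrom & Shannon (1994)). Our contribution is to connect them: the ratio of the two training thresholds supplies the crossing point.

The guarantee is specific to its setting. For example, Arisaka & Li (2023) show for a scalar meta-solver that training with more iterations can be worse when performance is measured by the number of iterations needed to reach a tolerance.

## 3 GUARANTEE OF IMPROVEMENT

In this section, we state the theorem and then show by examples that its hypotheses are needed.

### 3.1 THEORETICAL ANALYSIS

The complete proof of the following theorem is in Appendix A.

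**Theorem 1** (Improvement for every rank bound). *Let $1\le r<N$.*

*(i) For every $k\ge0$, problem (1) has a minimizer $W_k$. It is unique if and only if $k$ is separated and $M^k$ is invertible.*

*(ii) If $k_1<k_2\le k$, then any minimizers $W_{k_1}$ and $W_{k_2}$ satisfy*

$$
E_k(W_{k_1})\ge E_k(W_{k_2}). \tag{2}
$$

*(iii) If $k_2$ is separated, then equality holds in (2) if and only if $MW_{k_1}=MW_{k_2}$. In particular, if $W_{k_2}$ is unique, then equality holds if and only if $W_{k_1}=W_{k_2}$.*

Under the original constraint $\operatorname{rank}W<N$, separation is automatic. Theorem 1 then gives exactly the statement of [GBMS] for even $N$, and its correct form for odd $N$.

The reason for (2) is simple. There is a number $\rho>0$ such that longer training moves the capacity of the network only from modes with $\lambda_i^2\le\rho$ to modes with $\lambda_i^2\ge\rho$. Each further iteration multiplies the resulting gains by at least $\rho$ and the losses by at most $\rho$. The gains cover the losses at iteration $k_2$ by optimality, so they do so at every later iteration.

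For smaller ranks, separation can also be decided completely. The following supplement is not used in the proof of Theorem 1. It is proved in Appendix B.

**Proposition 2** (Exceptions to separation). *The number $k$ fails to be separated if and only if $k=1$, $5$ divides $N+1$, and $r=(3N-2)/5$.*

For example, on the grid $N=512$ used in the experiments of [GBMS], the original statement holds for every rank bound.

### 3.2 EXAMPLES OF NON-UNIQUENESS

**Example 1** (Odd grid). Let $N=3$ and $r=2$, so that $Mv_2=0$. For every $c\in\mathbb R$, the matrix

$$
W=A^{-1}(v_1v_1^T+v_3v_3^T)+c\,v_2v_1^T
$$

has rank two and satisfies $M(A^{-1}-W)=0$. It therefore has zero error for all $k\ge1$. Thus, the original uniqueness assertion fails, and the factor $M$ in (iii) cannot be removed.

**Example 2** (Tied weights). Let $N=4$ and $r=2$. Here $\lambda_2=(\sqrt5-1)/4$ and $\lambda_4=-(\sqrt5+1)/4$, which gives

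$$
s_1(1)>s_2(1)=s_4(1)=\tfrac1{20}>s_3(1).
$$

By Step 1 of Appendix A, $W_0=A^{-1}(v_1v_1^T+v_2v_2^T)$ minimizes both $E_0$ and $E_1$, and $W_1=A^{-1}(v_1v_1^T+v_4v_4^T)$ also minimizes $E_1$. Equality holds in (2) for $k_1=0$ and $k_2=k=1$, although $MW_0\ne MW_1$. Thus, separation cannot be removed from (iii).

## 4 CONCLUSION

We derived the improvement guarantee from one identity and a one-step inequality, and we determined when the optimal network is unique. The proof of (2) uses only that $A^{-1}$ and $M$ have a common orthonormal eigenbasis and that $\operatorname{rank}M\ge r$. Under this rank condition, it therefore applies unchanged to Richardson iteration for any symmetric positive definite system.

## 5 REPRODUCIBILITY STATEMENT

No result relies on numerical computation. Appendix A uses only elementary linear algebra. Appendix B also uses standard facts about cyclotomic fields, which are stated there.

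## REFERENCES

[GBMS] *Gradient-based meta-solving and its applications to iterative methods for solving differential equations.* Manuscript.

S. Arisaka and Q. Li. Principled acceleration of iterative numerical methods using machine learning. *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202:1041–1059, 2023.

C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.

S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. *SIAM Journal on Matrix Analysis and Applications*, 29:656–659, 2007.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

P. Milgrom and C. Shannon. Monotone comparative statics. *Econometrica*, 62:157–180, 1994.

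M. L. Overton and R. S. Womersley. On the sum of the largest eigenvalues of a symmetric matrix. *SIAM Journal on Matrix Analysis and Applications*, 13:41–45, 1992.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *Journal of Machine Learning Research*, 25, 2024.

L. C. Washington. *Introduction to Cyclotomic Fields*. Second edition, Springer, 1997.

## A PROOF OF THEOREM 1

*Proof of Theorem 1.* Since $u_\tau=A^{-1}f_\tau$ is a fixed point of $\phi_\tau$ and $\mathbb E[f_\tau f_\tau^T]=I$,

$$
E_k(W)=\|M^k(A^{-1}-W)\|_F^2.
$$

An orthogonal change of basis preserves ranks and Frobenius norms, so we may take $M$ and $A$ to be diagonal.

**Step 1: The minimizers.** Fix $k$ and write $s_i=s_i(k)$. Let $J$ be a set of $r$ indices with the largest weights, let $P_J$ be the coordinate projection onto them, and put $t_k=\min_{i\in J}s_i$. We have $t_k>0$, because $r<N$ and at most one weight is zero.

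A matrix $W$ has rank at most $r$ if and only if $W=WP$ for some orthogonal projection $P$ of rank $r$. The diagonal entries $p_i=\|Pe_i\|^2$ of $P$ lie in $[0,1]$ and sum to $r$. Applying Pythagoras' theorem to the factors $I-P$ and $P$ on the right, and then using $\sum_ip_i=r$, we get

$$
E_k(W)=\sum_is_i(1-p_i)+\|M^k(A^{-1}P-W)\|_F^2 \tag{3}
$$

$$
=\sum_{i\notin J}s_i+\sum_{i\in J}(s_i-t_k)(1-p_i)+\sum_{i\notin J}(t_k-s_i)p_i+\|M^k(A^{-1}P-W)\|_F^2 .
$$

In the last line, the first sum is constant. All other terms are nonnegative, and they vanish for $P=P_J$ and $W=A^{-1}P_J$. Hence $A^{-1}P_J$ is a minimizer, and $W=WP$ is a minimizer exactly when

$$
M^kW=M^kA^{-1}P,\qquad p_i>0\Rightarrow s_i(k)\ge t_k,\qquad p_i<1\Rightarrow s_i(k)\le t_k. \tag{4}
$$

**Step 2: The inequality.** Let $p_i$ and $q_i$ be the diagonal entries of projections belonging to $W_{k_1}$ and $W_{k_2}$ respectively, and put $d_i=q_i-p_i$. The first condition in (4) persists when $k$ increases. Thus, for all $k\ge k_2$, (3) gives

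$$
D(k):=E_k(W_{k_1})-E_k(W_{k_2})=\sum_is_i(k)\,d_i .
$$

Put $\ell=k_2-k_1$ and $\rho=(t_{k_2}/t_{k_1})^{1/\ell}>0$. If $d_i>0$, then $q_i>0$ and $p_i<1$, so (4) gives

$$
t_{k_2}\le s_i(k_2)=\lambda_i^{2\ell}s_i(k_1)\le\lambda_i^{2\ell}\,t_{k_1},
$$

and therefore $\lambda_i^2\ge\rho$. If $d_i<0$, then $q_i<1$ and $p_i>0$, so both inequalities are reversed and $\lambda_i^2\le\rho$. In all cases $\lambda_i^2d_i\ge\rho d_i$, and hence

$$
D(k+1)=\sum_is_i(k)\,\lambda_i^2d_i\ \ge\ \rho D(k).
$$

Since $W_{k_2}$ minimizes $E_{k_2}$, we conclude that

$$
D(k)\ge\rho^{\,k-k_2}D(k_2)\ge0\qquad(k\ge k_2). \tag{5}
$$

This proves (ii).

**Step 3: Uniqueness and equality.** If $k$ is separated, (4) forces $Pe_i=0$ for all $i\notin J$, so $P=P_J$. Then $M^kW$ is the same for all minimizers, and so is $W$ if $M^k$ is invertible. Conversely, if $k$ is not separated, two choices of $J$ give two minimizers. If $M^ke_m=0$ for some $m$, then $A^{-1}P_J+e_me_j^T$ with $j\in J$ is a second minimizer. This proves (i).

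If $D(k)=0$, then $D(k_2)=0$ by (5), so $W_{k_1}$ also minimizes $E_{k_2}$. For separated $k_2$, this gives $M^{k_2}W_{k_1}=M^{k_2}W_{k_2}$, and thus $MW_{k_1}=MW_{k_2}$ because $M$ is diagonal. The converse holds because $E_k(W)$ depends only on $MW$ for $k\ge1$. Finally, if $W_{k_2}$ is unique, then by (i) $k_2$ is separated and $M$ is invertible, since $k_2\ge1$. This proves (iii). $\square$

## B DETAILS OF TIED WEIGHTS

Write $\zeta_m=e^{2\pi\mathrm i/m}$, and let $\varphi$ be Euler's function. We use the following standard facts (Washington (1997), Chapter 2).

- The Galois group of $\mathbb Q(\zeta_m)/\mathbb Q$ is abelian and consists of the maps $\zeta_m\mapsto\zeta_m^c$ with $\gcd(c,m)=1$.
- For $m\ge3$, the real subfield has degree $\varphi(m)/2$. The conjugates of $\cos(2\pi/m)$ are the $\varphi(m)/2$ numbers $\cos(2\pi c/m)$ with $1\le c<m/2$ and $\gcd(c,m)=1$.
- We have $\mathbb Q(\zeta_m)\cap\mathbb Q(\zeta_{m'})=\mathbb Q(\zeta_{\gcd(m,m')})$.

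*Proof of Proposition 2.* The weights are distinct for $k=0$, so let $k\ge1$. Put $g(x)=|x|^k/(1-x)$ on $(-1,1)$, so that $s_i(k)=g(\lambda_i)^2/4$. Call distinct $x,y\in(-1,1)$ *partners* if $g(x)=g(y)$. The function $g$ decreases strictly on $(-1,0]$, increases strictly on $[0,1)$, and satisfies $g(-x)<g(x)$ for $x>0$. Consequently, each number has at most one partner, partners have opposite signs and negative sum, and passing to partners reverses order.

Suppose that two eigenvalues $x=\cos(2\pi a/m)$ and $y=\cos(2\pi b/m')$ are partners, where $a/m$ and $b/m'$ are in lowest terms. Let $G$ be the Galois group of $\mathbb Q(\zeta_{2N+2})/\mathbb Q$. The relation $x^{2k}(1-y)^2=y^{2k}(1-x)^2$ is preserved by $G$, so $\eta x$ and $\eta y$ are partners for every $\eta\in G$. By uniqueness of partners, $x$ and $y$ have the same stabilizer, so they generate the same field $K$. We have $K\ne\mathbb Q$, because a rational eigenvalue lies in $\{0,\pm\frac12\}$ and this set contains no pair of partners.

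Let $d=\gcd(m,m')$. Since $K\subseteq\mathbb Q(\zeta_d)\cap\mathbb R$, we have $d\ge3$ and $\varphi(m)=\varphi(m')\le\varphi(d)$. Hence either $m=m'$, or $d$ is odd and $\{m,m'\}=\{d,2d\}$. In the second case, the conjugates of $y$ are the negatives of those of $x$, so $\sum_{\eta\in G}(\eta x+\eta y)=0$. This is impossible, as every summand is negative.

Thus $m=m'$, and $y=\sigma x$ for some $\sigma\in G$. Since $G$ is abelian, $\sigma$ sends every conjugate $\eta x$ to its partner $\eta y$. It therefore exchanges the largest conjugate, $\cos(2\pi/m)$, with the smallest, and these two have negative sum. For even $m$, every conjugate is at least $-\cos(2\pi/m)$. So $m$ is odd, and the smallest conjugate is $\cos(2\pi h/m)$ with $h=(m-1)/2$.

Write $\sigma\zeta_m=\zeta_m^c$. The exchange means that $c\equiv\pm h$ and $ch\equiv\pm1\pmod m$. It follows that $1\equiv4h^2\equiv\pm4\pmod m$, so $m\in\{3,5\}$. As $K\ne\mathbb Q$, we have $m=5$.

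Up to order, the only possible pair is therefore $x=\cos\frac{2\pi}5=\frac{\sqrt5-1}4$ and $y=\cos\frac{4\pi}5=-\frac{\sqrt5+1}4$. For this pair, $(1-y)/(1-x)=|y|/x>1$, so

$$
g(y)/g(x)=(|y|/x)^{k-1},
$$

which equals $1$ exactly when $k=1$. The two numbers are eigenvalues exactly when $N+1=5n$ for an integer $n$, and then $x=\lambda_{2n}$ and $y=\lambda_{4n}$. The modes of greater weight are those with $i<2n$ or $i>4n$, and there are $3n-2$ of them. The tied weights thus occupy positions $3n-1$ and $3n$, so separation fails exactly for $r=3n-1=(3N-2)/5$. $\square$
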